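\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\mathrm{off}}

\title{\bf Exact Asymptotic Disagreement in Open Multi-Agent Systems\\
Over Graphs Sampled from Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear consensus in open multi-agent systems with uniformly chosen departures and topologies sampled from a graphon. Our descriptor is the stationary expected disagreement right after an event. For replacements, we first prove a bound that uses the whole Laplacian spectrum. In the model of Vizuete and Hendrickx, it is exact for constant graphons, and it is strictly smaller than their bound unless the graph is almost surely empty. We then find the exact limit of the disagreement multiplied by the number of agents. It depends on the graphon only through its degree function and its number of components. The limit holds for all graphons with stochastic latent variables, and for piecewise Lipschitz graphons with deterministic ones. It allows i.i.d.\ intervals of finite mean between events, and topologies in which only the edges of the newcomer are sampled. Finally, we obtain the corresponding limit for a birth-death process of arrivals and departures, when newcomers take a uniformly random position and the range of sizes grows faster than the logarithm of the maximum size. With deterministic latent variables, this last result also requires a connected graphon and resampling of the whole graph.
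\end{abstract}

\section{Introduction}

In an open multi-agent system, agents join and leave while the dynamics are running. Consensus is then never reached, and performance is measured by the disagreement that persists in the long run. This quantity can be computed exactly for all-to-all gossip under replacements \cite{HM,MMGH}, whereas guarantees for other networks typically rest on the algebraic connectivity \cite{FF}.

Vizuete and Hendrickx \cite{VH} proposed to sample the topology from a graphon $W$. Suppose that one of $n$ agents is replaced every $\gamma/n$ time units by an agent whose value has variance $\sigma^2$, and that the entire graph is then redrawn with deterministic latent variables. Their Theorem~1 states that the disagreement $V$ satisfies
\begin{equation}\label{eq:VH}
\limsup_{t\to\infty}\E[V(t)]\le
\frac{\sigma^2(n^2-1)}{n\left(n^2-(n^2-n-1)\E[e^{-2\gamma\mu_2}]\right)},
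\end{equation}
where $n\mu_2$ is the algebraic connectivity. Their Theorem~2 is a similar bound for arrivals and departures. We know of no sharper result for this model. Stochastic latent variables, dependent topologies and random event times are left open in \cite{VH}.

We show that the disagreement is governed by the degrees rather than by $\mu_2$. If $W$ has degree function $d$ with $\int 1/d<\infty$ and has $c$ components, then under equally spaced replacements
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\,n\limsup_{t\to\infty}\E[V(t)]
=\sigma^2\left(\int_0^1\frac{du}{1-e^{-2\gamma d(u)}}+\frac{c-1}{2}\right).
\end{equation}
The limit is infinite if $\int1/d=\infty$. Here $W$ is arbitrary for stochastic latent variables and piecewise Lipschitz for deterministic ones (Theorem~\ref{thm:limit}). For finite $n$ and arbitrary $W$, we sharpen \eqref{eq:VH} (Theorem~\ref{thm:spectral}) and give upper and lower bounds in terms of the degrees (Theorem~\ref{thm:degree}). These three theorems allow random event times and edges that persist until an endpoint leaves. Theorem~\ref{thm:arrivals} gives the limit for arrivals and departures, under the further conditions of Section~\ref{sec:arrivals}.

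The closest relative of Theorem~\ref{thm:spectral} is the bound of \cite{VFP}, based on \cite{DZ}, for consensus with additive noise and i.i.d.\ update matrices. It also sums over the spectrum of the expected squared update. Noisy consensus under Markov switching is studied in \cite{CSL}. In our problem, an event erases a state and can be correlated with all later topologies. We handle this by a variational argument in the spirit of the comparison of reversible Markov chains \cite{Pes}. From \cite{HM,MMGH} we take the idea of following both the mean square and the squared mean. The approximation of Laplacian eigenvalues by degrees, and the resulting role of $\int1/d$ in the effective resistance, appear in \cite{VGF} under regularity and positivity assumptions.

\section{Problem formulation}

\subsection{Model and descriptor}

Let $A=[a_{ij}]$, $d_i$ and $L$ be the adjacency matrix, the degrees and the Laplacian of a simple graph on $\{1,\dots,n\}$. The eigenvalues of $L/n$ are $0=\mu_1\le\dots\le\mu_n\le1$. Between events the graph is fixed and $\dot x=-Lx$. The disagreement is
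\[
V(x)=\frac1n\|x\|^2-\Big(\frac1n\one^Tx\Big)^2 .
\]
A departing agent is chosen uniformly. The values of the newcomers are i.i.d.\ with mean zero and variance $\sigma^2>0$. In a replacement, the newcomer takes the position of the departing agent.

Event $k$ occurs at time $t^k$ and leaves $n_k$ agents in the system. We assume that $t^{k+1}-t^k=\tau_k/n_k$, where the $\tau_k\ge0$ are i.i.d.\ with mean $\gamma\in(0,\infty)$. The $\tau_k$, the values of the newcomers, and the process of events and graphs are mutually independent. Set
\[
\varphi(s)=\E[e^{-2s\tau_0}],\qquad \beta=1-\varphi(1)\in(0,1).
\]
Since $\varphi$ is convex,
\begin{equation}\label{eq:phi}
\beta s\le1-\varphi(s)\le2\gamma s,\qquad s\in[0,1].
\end{equation}
Let $x_k$ be the state right after event $k$. Our descriptor is
\[
V_\infty=\lim_{k\to\infty}\E[V(x_k)].
\]
As $V$ does not increase between events, $V_\infty=\limsup_t\E[V(t)]$ for replacements with $\tau_k=\gamma$. By scaling, we take $\sigma=1$ in Section~\ref{sec:stationary} and in all proofs.

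\subsection{Sampling from graphons}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, with degree function $d(u)=\int_0^1W(u,v)\,dv$.

\begin{definition}[Sampling rules]
Each agent has a latent variable $u_i$, and distinct agents $i,j$ are linked independently with probability $W(u_i,u_j)$. The latent variables are \emph{deterministic} if $u_i=i/n$. They are \emph{stochastic} if each agent keeps, for its whole stay, its own independent uniform variable on $[0,1]$. The resampling is \emph{global} if all edges are redrawn at each event. It is \emph{local} if only the edges of the newcomer are drawn and those between the remaining agents are kept.
\end{definition}

The model of \cite{VH} has deterministic latent variables, global resampling and $\tau_k=\gamma$.

A graphon is \emph{piecewise Lipschitz} if $[0,1]$ can be partitioned into finitely many intervals of positive length such that $W$ is Lipschitz on each product of two of them. It is \emph{connected} if $\int_{S\times S^c}W>0$ whenever $0<|S|<1$. Up to null sets, $\{d>0\}$ splits into at most countably many \emph{components} of positive measure, such that $W$ is connected on each of them and vanishes between them \cite{Jan}. We denote their number by $c$. Since $d\le|C|$ a.e.\ on a component $C$, we have $c\le\int1/d$.

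The \emph{class} of a set $C\subseteq[0,1]$ consists of the agents with $u_i\in C$. Its size is $n_C$ and its indicator vector is $\one_C$. We call $C$ \emph{isolated} if, almost surely, no edge leaves its class and no agent changes membership during its stay. In particular, $[0,1]$ is isolated.

\subsection{Stationary regime}\label{sec:stationary}

Let $Z_k$ record the size and the latent variables after event $k$ and, under local resampling, also the graph. Let $L_k$ be the Laplacian after event $k$ and $H_k=e^{-\tau_kL_k/n_k}$. Then
\begin{equation}\label{eq:rec}
x_{k+1}=J_{k+1}H_kx_k+\xi_{k+1}b_{k+1}.
\end{equation}
The $0$--$1$ matrix $J_{k+1}$ sends each remaining agent to its new position. The newcomer has value $\xi_{k+1}$ and coordinate vector $b_{k+1}$, with $b_{k+1}=0$ if nobody arrives. Thus $b_kb_k^T=I-J_kJ_k^T$. We use three properties.
\begin{itemize}
\item[(P1)] The process $(Z_k,J_k,H_k)$ is stationary. Given $Z_k$, the matrix $H_k$, the pair $(J_{k+1},Z_{k+1})$ and the past are independent.
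\item[(P2)] At most one agent leaves at event $k+1$. Given $Z_k$, each agent does so with the same probability $\kappa=\kappa(n_k)$. The size is bounded, and $\kappa$ never vanishes twice in a row.
\item[(P3)] The triples $(Z_0,J_1,Z_1)$ and $(Z_1,J_1^T,Z_0)$ have the same law.
\end{itemize}
They hold for replacements, with $\kappa=1/n$, under all four sampling rules. Indeed, a replacement at position $i$ has $J=I-e_ie_i^T$ and redraws the part of $Z$ attached to $i$ from its conditional law given the rest. Arrivals and departures are checked in Section~\ref{sec:arrivals}. By (P2) and (P3),
\begin{equation}\label{eq:birth}
\E[b_1b_1^T\mid Z_1]=\kappa(n_1)I ,
\end{equation}
so an event brings a newcomer with probability $\nu=\E[n\kappa]$.

Extend the process to $k\in\mathbb Z$, and define the influence of event $\ell\le k$ by
\[
p_{\ell,k}=J_kH_{k-1}\cdots J_{\ell+1}H_\ell\, b_\ell .
\]
The matrices $H_k$ are doubly stochastic and $J_k\one+b_k=\one$. Hence, entrywise,
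\begin{equation}\label{eq:p}
p_{\ell,k}\ge0,\qquad \one^Tp_{\ell,k}\le1,\qquad \sum_{\ell\le k}p_{\ell,k}\le\one .
\end{equation}
The series $x_k=\sum_{\ell\le k}\xi_\ell p_{\ell,k}$ therefore converges in mean square to a stationary solution of \eqref{eq:rec}. Each step multiplies the squared distance between two solutions by at most $1-\kappa$ in conditional expectation. By (P2), every square-integrable initial state is forgotten. So $V_\infty$ exists and can be computed on the stationary solution, which we use from now on. Define
\[
\Sigma=\E[x_0x_0^T\mid Z_0],\qquad
M=\E[H_0x_0x_0^TH_0\mid Z_0],\qquad
X=\E[\tr\Sigma]=\sum_{k\ge0}\E\|p_{0,k}\|^2 .
\]
For an isolated set $C$, let $m_C=\one_C^TM\one_C/n_C=\one_C^T\Sigma\one_C/n_C$, with $m_C=0$ if $n_C=0$. Let $\tr_CM$ be the sum of the $M_{ii}$ over the class. Writing $\bar m=m_{[0,1]}$, we have
\begin{equation}\label{eq:V}
V_\infty=\E[(\tr\Sigma-\bar m)/n].
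\end{equation}

\begin{proposition}\label{prop:moments}
Assume (P1)--(P3) and let $C$ be isolated. Then $\Sigma_{ii}$, $M_{ii}$ and $m_C$ lie in $[0,1]$, and
\begin{align}
X&=\E[(1-\kappa)\tr M]+\nu,\label{eq:mom1}\\
\E[\kappa n_C(2m_C-1)]&=\E[\kappa\tr_CM].\label{eq:mom2}
\end{align}
\end{proposition}

\begin{proof}
For any set $S$ of agents, \eqref{eq:p} gives $\sum_\ell(\one_S^Tp_{\ell,0})^2\le\sum_\ell\one_S^Tp_{\ell,0}\le|S|$. The same holds for the vectors $H_0p_{\ell,0}$, which proves the first claim. Taking expected squared norms in \eqref{eq:rec} gives \eqref{eq:mom1}.

The sum of the values in the class is constant between events. Departures change its expected square by $\E[\kappa(\tr_CM-2n_Cm_C)]$ per event, and arrivals add $\E[\kappa n_C]$ by \eqref{eq:birth}. By stationarity the total change is zero, which is \eqref{eq:mom2}.
\end{proof}

The next lemma removes the time dependence between topologies. Let
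\[
Q=\E[H_0^2\mid Z_0]=\E[\varphi(L_0/n)\mid Z_0]
\]
have eigenvalues $1=h_1\ge\dots\ge h_n>0$, and set
\[
f(h)=\frac{\kappa h}{1-(1-\kappa)h}.
\]
For a convex function $\psi$, the map $S\mapsto\tr\psi(S)$ is convex on symmetric matrices. Thus
\begin{equation}\label{eq:jensen}
\sum_i\psi(h_i)\le\E\Big[\sum_i\psi(\varphi(\mu_i))\Bigm|Z_0\Big].
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, and $M^\off$ for $M$ with its diagonal set to zero.

\begin{lemma}\label{lem:energy}
Assume (P1)--(P3). Let $v_1,\dots,v_n$ be any $Z_0$-measurable orthonormal basis with $Qv_i=h_iv_i$, and let $m_i=v_i^TMv_i$. Then
\begin{equation}\label{eq:energy}
\E\Big[\kappa\Big(\sum_{i=1}^n\frac{m_i^2}{f(h_i)}+\|M^\off\|_F^2\Big)\Big]\le\E[\kappa\tr M],
\end{equation}
where the integrand is zero when $\kappa=0$.
\end{lemma}

\begin{proof}
Write $J=J_1$, and let $\Sigma',M'$ be the functions $\Sigma,M$ evaluated at $Z_1$. By \eqref{eq:rec}, (P1) and \eqref{eq:birth}, we have $\Sigma'=\E[JMJ^T\mid Z_1]+\kappa(n_1)I$. Pairing with $M'$ and using stationarity gives
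\begin{equation}\label{eq:pair}
\E[\kappa\tr M]=\E\langle\Sigma,M\rangle-\E\langle M',JMJ^T\rangle .
\end{equation}

We start with the last term. Since $JJ^TJ=J$,
\[
\langle M',JMJ^T\rangle=\langle JJ^TM'JJ^T,JMJ^T\rangle
\le\tfrac12\|J^TM'J\|_F^2+\tfrac12\|JMJ^T\|_F^2 .
\]
By (P3), the two squared norms have the same expectation. A diagonal entry of $M$ is deleted with probability $\kappa$, and an off-diagonal entry with probability $2\kappa$. Hence
\begin{equation}\label{eq:jump}
\E\langle M',JMJ^T\rangle\le\E\big[(1-\kappa)\|M\|_F^2-\kappa\|M^\off\|_F^2\big].
\end{equation}

Now fix $Z_0$, and let $\mathcal TS=\E[H_0SH_0\mid Z_0]$ for symmetric $S$. This operator is self-adjoint and positive semidefinite, and $M=\mathcal T\Sigma$ by (P1). The Cauchy--Schwarz inequality gives $\tr(SH_0SH_0)\le\tr(S^2H_0^2)$. Expanding $\langle\Sigma-S,\mathcal T(\Sigma-S)\rangle\ge0$, we get
\[
\langle\Sigma,M\rangle\ge2\langle S,M\rangle-\langle S,\mathcal TS\rangle
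\ge2\langle S,M\rangle-\tr(S^2Q).
\]
Let $m_{ij}=v_i^TMv_j$, and choose $S$ with $v_i^TSv_j=2m_{ij}/(h_i+h_j)$. Then
\[
\langle\Sigma,M\rangle-(1-\kappa)\|M\|_F^2
\ge\sum_{i,j}\Big(\frac2{h_i+h_j}-1+\kappa\Big)m_{ij}^2 .
\]
All coefficients are nonnegative, and for $\kappa>0$ those with $i=j$ equal $\kappa/f(h_i)$. Combining this with \eqref{eq:pair} and \eqref{eq:jump} proves \eqref{eq:energy}.
\end{proof}

\section{Replacements}

In this section $n\ge2$ is constant, $\kappa=1/n$, $\nu=1$ and $\rho=1-1/n$. The three theorems hold for both global and local resampling, and for any law of $\tau_0$ with mean $\gamma$.

\subsection{A bound from the whole spectrum}

\begin{theorem}\label{thm:spectral}
Under replacements, for every graphon and both types of latent variables,
\begin{equation}\label{eq:spectral}
V_\infty\le\frac{2\sigma^2(n-1)^2g}{n\big(n(2n-3)+g\big)},
\qquad g=\frac1{n-1}\,\E\sum_{i=2}^n\frac1{1-\rho h_i}.
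\end{equation}
Equality holds if $W$ is constant and the resampling is global.
\end{theorem}

\begin{proof}
Take $v_1=\one/\sqrt n$, and set $a=\E[\bar m]$ and $s=\E\sum_{i\ge2}m_i$. Proposition~\ref{prop:moments} gives $X=\rho(a+s)+1$ and $2a-1=(a+s)/n$. Therefore
\begin{equation}\label{eq:as}
a=\frac{n+s}{2n-1}=\frac{X+n-2}{2(n-1)},\qquad
nV_\infty=X-a=\frac{2n-2+(2n-3)s}{2n-1}.
\end{equation}
We have $f(h_1)=1$ and $\E\sum_{i\ge2}f(h_i)=g-1>0$. The sum of the $n(n-1)$ off-diagonal entries of $M$ has expectation $(n-1)a-s=n(1-a)$. Applying the Cauchy--Schwarz inequality to each part of \eqref{eq:energy} yields
\[
a^2+\frac{s^2}{g-1}+\frac n{n-1}(1-a)^2\le a+s .
\]
By \eqref{eq:as}, $a(1-a)-\frac n{n-1}(1-a)^2=\frac{(1-a)s}{n-1}$. Hence
\[
\frac s{g-1}\le\frac{n-a}{n-1}=\frac{2n(n-1)-s}{(n-1)(2n-1)},
\qquad\text{that is,}\qquad
s\le\frac{2n(n-1)(g-1)}{n(2n-3)+g}.
\]
Substitution in \eqref{eq:as} gives \eqref{eq:spectral}.

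For a constant graphon and global resampling, $Q$ is deterministic and invariant under permutations, so $h_2=\dots=h_n=:h$. Then $s=hnV_\infty$, and \eqref{eq:as} shows that $V_\infty$ equals
\begin{equation}\label{eq:const}
\frac{2(n-1)}{n\big(2n-1-(2n-3)h\big)}.
\end{equation}
This is the right-hand side of \eqref{eq:spectral} at $g=1/(1-\rho h)$.
\end{proof}

\begin{corollary}
In the model of \cite{VH}, the bound \eqref{eq:spectral} is strictly smaller than \eqref{eq:VH}, unless the graph has no edges almost surely. In that case they coincide.
\end{corollary}

\begin{proof}
Let $h=\E[e^{-2\gamma\mu_2}]$. Then $h_2\le h$, so $g\le1/(1-\rho h)$. The bound \eqref{eq:spectral} is strictly increasing in $g$, and is thus at most \eqref{eq:const}. If $h<1$, then \eqref{eq:const} is strictly smaller than \eqref{eq:VH}, because
\[
(n+1)\big(2n-1-(2n-3)h\big)-2\big(n^2-(n^2-n-1)h\big)=(n-1)(1-h).
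\]
If $h=1$, then \eqref{eq:VH} is the value of \eqref{eq:spectral} at $g=n$, and $g<n$ unless $Q=I$.
\end{proof}

The $h_i$ can be estimated from a single matrix. Let $\bar\mu_1\le\dots\le\bar\mu_n$ be the eigenvalues of $\bar L/n$, where $\bar L=\E[L]$. The corresponding step in \cite[Theorem~3]{VH} needs a piecewise Lipschitz graphon and loses a term of order $\sqrt{\log n/n}$.

\begin{proposition}
In the model of \cite{VH}, $|h_i-e^{-2\gamma\bar\mu_i}|\le\gamma^2/n$ for every graphon and every $i$.
\end{proposition}

\begin{proof}
Let $\Xi=L-\bar L$ and $t=2\gamma/n$. If the edge $e$ has probability $w_e$ and Laplacian $L_e$, then $\E[\Xi^2]=2\sum_ew_e(1-w_e)L_e\preceq\frac n2I$. We apply Duhamel's formula twice. The term linear in $\Xi$ has mean zero, so
\[
Q-e^{-t\bar L}=\iint_{r,s\ge0,\ r+s\le t}
\E\big[e^{-r\bar L}\,\Xi\, e^{-(t-r-s)L}\,\Xi\, e^{-s\bar L}\big]\,dr\,ds .
\]
By the Cauchy--Schwarz inequality, the integrand has spectral norm at most $n/2$. The integral thus has norm at most $nt^2/4=\gamma^2/n$, and Weyl's inequality gives the claim.
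\end{proof}

\subsection{Upper and lower bounds from the degrees}

Let $\delta$ be the expected degree of a uniformly chosen agent $i$, given its position and latent variable. It equals $(n-1)d(u_i)$ for stochastic latent variables and $\sum_{j\ne i}W(i/n,j/n)$ for deterministic ones. Under this conditioning, $d_i$ is a sum of independent Bernoulli variables. Hence
\begin{equation}\label{eq:invdeg}
\E\Big[\frac1{1+d_i}\Bigm|i,u_i\Big]=\int_0^1\E[z^{d_i}\mid i,u_i]\,dz
\le\int_0^1e^{-\delta(1-z)}dz\le\frac1\delta .
\end{equation}

\begin{theorem}\label{thm:degree}
Let $\Theta_n=\E[1/(1+2\gamma\rho\delta)]$. Under replacements, for every graphon and both types of latent variables,
\[
\max\Big\{\frac{\Theta_n}2,\ \Theta_n-\frac1n\Big\}
\le\frac{V_\infty}{\sigma^2}\le\Big(2\gamma+\frac{2\gamma}\beta\Big)\Theta_n .
\]
\end{theorem}

\begin{proof}
Since $1\le X\le n$, \eqref{eq:as} gives $\max\{X/2,X-1\}\le nV_\infty\le X$. It is therefore enough to bound $X$.

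Let $B_k$ be the event that an agent arrives at event $0$ and is still present after event $k$. Let $d^*_j$ be its degree after event $j$. The matrices $H_j$ and $J_j$ have nonnegative entries, and $(e^{-tL})_{ii}\ge e^{-td_i}$ by Jensen's inequality. Thus, whether or not the size is constant,
\begin{equation}\label{eq:stay}
\|p_{0,k}\|^2\ge\one_{B_k}\exp\Big(-2\sum_{j=0}^{k-1}\tau_jd_j^*/n_j\Big).
\end{equation}
Here $\Pr(B_k)=\rho^k$. Given $B_k$ and the position and latent variable of the newcomer, each $\tau_jd_j^*$ has mean $\gamma\delta$. Jensen's inequality then gives
\[
X\ge\E\sum_{k\ge0}\rho^ke^{-2k\gamma\delta/n}
=\E\,\frac1{1-\rho e^{-2\gamma\delta/n}}\ge n\Theta_n .
\]

For the upper bound, \eqref{eq:energy} and the inequality $2m-m^2/f\le f$ give $\E[\tr M]\le\E\sum_if(h_i)$. With \eqref{eq:mom1}, \eqref{eq:jensen} and \eqref{eq:phi}, we obtain
\[
X\le\E\sum_{i=1}^n\frac1{n(1-\rho h_i)}\le\E[\tr(I+tL)^{-1}],\qquad t=\rho\beta .
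\]
For any $t>0$, the matrix $R=(I+tL)^{-1}$ is doubly stochastic; see \cite{Mer} for this matrix and its relation to the degrees. Since the graph is simple,
\[
(1+td_j)R_{ji}=\one_{i=j}+t\sum_la_{jl}R_{li}\le1+t(1-R_{ji}).
\]
Consequently,
\begin{equation}\label{eq:R}
R_{ji}\le\frac{1+t}{1+t+td_j}\qquad\text{for all }i,j .
\end{equation}
The right-hand side is the concave increasing function $(1+t)z/(z+t)$ of $z=1/(1+d_j)$. By \eqref{eq:invdeg}, $X\le n\,\E[(1+t)/(1+t\delta)]$. Finally, $t\le\beta$ and $1+t\delta\ge\frac\beta{2\gamma}(1+2\gamma\rho\delta)$.
\end{proof}

When $\tau_0$ is constant or exponential, the constant in the upper bound is at most $1+4\gamma$. Moreover, $n\Theta_n\ge n/(1+2\gamma n)$. For these laws and fast replacements (i.e., $\gamma\to0$ and $n\to\infty$), we thus have $V_\infty\sim\sigma^2\Theta_n$ uniformly over all graphons. This includes sparse graphons that depend on $n$.

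When $\gamma$ is fixed, the theorem gives the order of $V_\infty$ for every graphon. For example, with stochastic latent variables and $W(u,v)=uv$, the order is $\log n/n$.

\subsection{The limit for many agents}

\begin{theorem}\label{thm:limit}
Fix $W$ and the law of $\tau_0$. If the latent variables are deterministic, assume that $W$ is piecewise Lipschitz. Under replacements, if $\int1/d<\infty$, then
\[
\lim_{n\to\infty}nV_\infty=\sigma^2\left(\int_0^1\frac{du}{1-\varphi(d(u))}+\frac{c-1}2\right).
\]
If $\int1/d=\infty$, then $nV_\infty\to\infty$.
\end{theorem}

The proof is in Section~\ref{sec:structure}. The integral comes from recent newcomers, whose values relax at a rate set by their own degree. The second term comes from the fluctuations of the component averages. The choice $\tau_k=\gamma$ gives \eqref{eq:intro}.

To compare with \eqref{eq:VH}, take two communities of equal size, with $W=1$ inside them and $W=q$ between them. For $q>0$ we have $\mu_2\to q$ in probability, so \eqref{eq:VH} is asymptotic to $\sigma^2/(n(1-e^{-2\gamma q}))$. The true value is asymptotic to $\sigma^2/(n(1-e^{-\gamma(1+q)}))$, and the ratio is unbounded as $q\to0$. For $q=0$, the bound \eqref{eq:VH} tends to $\sigma^2$, while $V_\infty$ is still of order $1/n$.

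As a second example, take $W(u,v)=\sqrt{uv}$, stochastic latent variables and exponential $\tau_0$. Then $nV_\infty\to\sigma^2(1+\frac3{2\gamma})$, although $\mu_2\to0$.

\section{Arrivals and departures}\label{sec:arrivals}

\subsection{Process for the number of agents}

We use the birth-death process of \cite{VH}. Let $1\le n_m<n_M$ and $N=n_M-n_m$. With $n$ agents present, the next event is a departure with probability $p_D(n)=(n-n_m)/N$, and an arrival otherwise.

The labeling of the agents is not specified in \cite{VH}. We insert each newcomer at a uniformly random position and preserve the order of the other agents. Deterministic latent variables change with $n$, so we consider them only with global resampling. The initial size is drawn from the law $\pi$ of $n_m+\mathrm{Bin}(N,1/2)$, whose mean is $\bar n=(n_m+n_M)/2$. This choice removes the oscillation due to the parity of $n$.

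\begin{proposition}
This process satisfies (P1)--(P3), with $\kappa=p_D(n)/n$ and $\nu=1/2$.
\end{proposition}

\begin{proof}
The binomial law satisfies $\pi(n)(1-p_D(n))=\pi(n+1)p_D(n+1)$, so transitions from $n$ to $n+1$ and from $n+1$ to $n$ are equally likely. In both, the larger configuration is a sample of size $n+1$, the position involved is uniform and independent of it, and the smaller configuration is obtained by deleting this position. (With deterministic latent variables, the configuration $Z$ is determined by the size.) This proves (P3) and stationarity. The other claims follow from the construction, since $\kappa$ vanishes only at $n_m$ and $\E[p_D(n)]=1/2$.
\end{proof}

\subsection{Limit of the disagreement}

\begin{theorem}\label{thm:arrivals}
Fix $W$ and the law of $\tau_0$. If the latent variables are deterministic, assume that $W$ is piecewise Lipschitz and connected. Let $n_M\to\infty$ with $N/\log n_M\to\infty$. For the process above, if $\int1/d<\infty$, then
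\[
\bar nV_\infty\to\frac{\sigma^2}2\left(\int_0^1\frac{du}{1-\varphi(d(u))}+c-1\right).
\]
If $\int1/d=\infty$, then $\bar nV_\infty\to\infty$.
\end{theorem}

The disagreement therefore scales with the inverse of the mean size. The bound of \cite[Theorem~2]{VH} scales with the inverse of the minimum size. Even for complete graphs, it exceeds $V_\infty$ by a factor asymptotic to $\bar n/(n_m+1)$.

\section{Role of the graphon structure}\label{sec:structure}

\subsection{Estimation of the spectral sum}

In this subsection we consider one sampled graph of size $n\to\infty$. We assume that $\int1/d<\infty$, and that $W$ is piecewise Lipschitz if the latent variables are deterministic. We first collect three facts.

\emph{Classes.} Almost surely, the classes of the $c$ components partition the agents and no edge joins two of them. This is immediate for stochastic latent variables. For a piecewise Lipschitz graphon, $d$ is Lipschitz on each interval, so the integrability of $1/d$ forces $\inf d>0$. For almost all $u,u'$ in different components,
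\[
\int_0^1|W(u,v)-W(u',v)|\,dv=d(u)+d(u')\ge2\inf d .
\]
This is impossible for nearby points of the same interval. The components can thus be taken to be unions of the intervals, and by continuity $W$ vanishes everywhere between them.

\emph{Degrees.} Let $i$ be a uniformly chosen agent and let $U$ be uniform on $[0,1]$. We have $\delta/n=d(u_i)+O(1/n)$, so $d_i/n$ converges in law to $d(U)$ by Chebyshev's inequality. Hence $Y_i=n/(1+d_i)$ converges in law to $1/d(U)$. By \eqref{eq:invdeg}, $\limsup\E[Y_i]\le\int1/d$. Since $Y_i\ge0$, it follows that $\E[Y_i]\to\int1/d$ and that the $Y_i$ are uniformly integrable. The Hoffman--Wielandt inequality gives $\sum_j(\mu_j-d_{(j)}/n)^2\le\|A/n\|_F^2\le1$, where the $d_{(j)}$ are the ordered degrees. Therefore, for every continuous $\psi$ on $[0,1]$,
\begin{equation}\label{eq:esd}
\frac1n\,\E\sum_j\psi(\mu_j)\to\int_0^1\psi(d(u))\,du .
\end{equation}

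\emph{Cuts.} We use \cite[Theorem~1.10(i)]{Jan}; see also \cite{BBCR}. If graphs with $n\to\infty$ vertices converge to a connected graphon, then for every $\theta>0$ there is $\alpha>0$ such that, for large $n$, every partition into two sets of size at least $\theta n$ is crossed by at least $\alpha n^2$ edges. As this holds for every convergent sequence, one $\alpha$ works for all large graphs in a neighborhood of the limit. In probability, $n_C/n\to|C|$ and the graph on the class of a component $C$ converges to the rescaled restriction of $W$ to $C$ \cite[Chapter~10]{Lov}. So for every $\theta>0$ there is $\alpha>0$ such that, with probability tending to one,
\begin{equation}\label{eq:cut}
\text{each split of a class into two sets of size at least $\theta n$ is crossed by at least $\alpha n^2$ edges.}
\end{equation}

The limit \eqref{eq:esd} does not control the eigenvalues near zero. The next lemma does so without any spectral gap.

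\begin{lemma}\label{lem:res}
Under these assumptions, $\limsup_n\E[\tr(I+L)^{-1}]\le c+\int1/d$.
\end{lemma}

\begin{proof}
Let agent $i$ belong to the class of $C$. Then $r=(I+L)^{-1}e_i$ is a probability vector on this class, and $r_j\le2Y_j/n$ by \eqref{eq:R}. With sums over the class, put
\[
\eta_i=\sum_j(r_j-1/n_C)_+=\sum_j(1/n_C-r_j)_+\le1 .
\]
We have $(1+d_i)r_i=1+\sum_ja_{ij}r_j\le1+d_i/n_C+\eta_i$. Dividing by $1+d_i$ and summing gives
\[
\E[\tr(I+L)^{-1}]\le c+\E[Y_i(1+\eta_i)],
\]
where $i$ is now uniform. By uniform integrability, it remains to show that $\eta_i\to0$ in probability.

Fix $\epsilon>0$, and choose $T$ such that $\E[Y_i;Y_i>T]\le\epsilon^2/4$ for all $n$. Let $\theta=\epsilon\min\{1/(4T),\min_C|C|\}$. By Markov's inequality, the following hold together with probability at least $1-\epsilon-o(1)$: property \eqref{eq:cut}, the bounds $n_C\ge|C|n/2$, and
\[
\frac1n\sum_jY_j\one_{Y_j>T}<\frac\epsilon4 .
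\]
On this event, every set of at most $\theta n$ agents has $r$-mass less than $2(\theta T+\epsilon/4)\le\epsilon$.

Suppose also that $\eta_i\ge2\epsilon$. The set $\{j:r_j\ge(1+\epsilon)/n_C\}$ then has $r$-mass at least $\epsilon$, so it has more than $\theta n$ elements. Moreover, at least $2\epsilon n_C\ge\theta n$ agents of the class satisfy $r_j\le1/n_C$. Hence \eqref{eq:cut} applies to $\{j:r_j>z\}$ for each level $z$ between $1/n_C$ and $(1+\epsilon)/n_C$. Integrating over $z$ yields
\[
\sum_{j<l}a_{jl}|r_j-r_l|\ge\alpha n^2\epsilon/n_C\ge\alpha\epsilon n .
\]
There are at most $n^2$ edges, so the Cauchy--Schwarz inequality gives
\[
\alpha^2\epsilon^2\le r^TLr\le r^T(I+L)r=r_i\le\frac2{1+d_i}.
\]
This bounds $d_i$ by a constant, an event whose probability tends to zero because $d>0$ a.e. Thus $\limsup_n\Pr(\eta_i\ge2\epsilon)\le\epsilon$ for every $\epsilon>0$.
\end{proof}

\begin{lemma}\label{lem:sum}
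Let $w=\varphi/(1-\varphi)$. Under the same assumptions, along any sequence with $n\to\infty$, $0<n\kappa\le1$ and $n\kappa\to\nu$,
\[
\limsup\E\sum_{i=1}^nf(\varphi(\mu_i))\le c+\nu\int_0^1w(d(u))\,du .
\]
\end{lemma}

\begin{proof}
We have $f(\varphi(0))=1$. For $s\in(0,1]$, \eqref{eq:phi} and $\kappa\le1/n\le1/2$ give
\[
f(\varphi(s))\le\min\Big\{\kappa w(s),\ \frac{2/\beta}{1+ns}\Big\}.
\]
Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\epsilon]$ and to $1$ on $[2\epsilon,1]$. Let $c_n$ be the number of nonempty classes, so that $\mu_1=\dots=\mu_{c_n}=0$ and $\E[c_n]\to c$. For the remaining eigenvalues we combine the two bounds with weights $\chi$ and $1-\chi$:
\[
\sum_if(\varphi(\mu_i))\le c_n+\kappa\sum_i(\chi w)(\mu_i)
+\frac2\beta\Big(\tr(I+L)^{-1}-c_n-\sum_i\frac{\chi(\mu_i)}{1+n\mu_i}\Big).
\]
By \eqref{eq:esd} and Lemma~\ref{lem:res}, the upper limit of the expectation is at most
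\[
c+\nu\int w(d)+\frac2\beta\int\frac{1-\chi(d)}d .
\]
The last integral tends to zero with $\epsilon$.
\end{proof}

\subsection{Computation of the limits}

\begin{proof}[Proof of Theorems~\ref{thm:limit} and~\ref{thm:arrivals}]
For replacements, set $\bar n=n$ and $N=0$. Let
\[
\Lambda=\int_0^1\frac{du}{1-\varphi(d(u))}.
\]
By \eqref{eq:phi}, $\Lambda$ is finite exactly when $\int1/d$ is. In that case the hypotheses make every component isolated, and we must show that $\bar nV_\infty\to\nu\Lambda+(c-1)/2$.

Let $\Omega$ be the $Z_0$-measurable event that $|n-\bar n|\le2\sqrt{N\log\bar n}$ and, if $\Lambda<\infty$, that $\big|n_C-|C|n\big|\le n^{2/3}$ for every component. Hoeffding's inequality gives $\Pr(\Omega^c)=o(\bar n^{-2})$. Uniformly on $\Omega$,
\begin{equation}\label{eq:good}
n\sim\bar n,\qquad \kappa\sim\nu/\bar n,\qquad\text{and}\quad n_C\sim|C|\bar n\ \text{ if }\Lambda<\infty .
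\end{equation}
For arrivals and departures, the second relation follows from $p_D(n)=\frac12+(n-\bar n)/N$ and $N/\log n_M\to\infty$. Since $\tr\Sigma$ and $\tr M$ are at most $n\le2\bar n$, equation \eqref{eq:V} gives
\begin{equation}\label{eq:reduce}
\bar nV_\infty=(1+o(1))(X-\E[\bar m])+o(1).
\end{equation}

\emph{1. Recent newcomers.} Fix $k$ and consider \eqref{eq:stay}. We have $\Pr(B_k)\to\nu$. Condition on the sizes and positions involved in events $0,\dots,k$, and on the latent variable $u$ of the newcomer at its arrival. Each $d_j^*$ is then a sum of independent Bernoulli variables.

For stochastic latent variables, its mean is $(n_j-1)d(u)$. For deterministic ones, on $\Omega$ the latent variable of the newcomer moves by $O(1/\bar n)$ during these events. The mean is then $n_jd(u)+O(1)$, unless $u$ is within $O(1/\bar n)$ of an endpoint of an interval, which has vanishing probability.

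In both cases, $d_j^*/n_j-d(u)\to0$ in probability on $B_k$, and the law of $d(u)$ given $B_k$ converges to that of $d(U)$. Averaging \eqref{eq:stay} over the independent $\tau_j$, we get
\begin{equation}\label{eq:young}
\liminf\E\|p_{0,k}\|^2\ge\nu\int_0^1\varphi(d(u))^k\,du .
\end{equation}
The right-hand sides sum to $\nu\Lambda$ over $k\ge0$. If $\Lambda=\infty$, then $X\to\infty$, and \eqref{eq:reduce} completes the proof because $\bar m\le1$. From now on, $\Lambda<\infty$.

\emph{2. Upper bound.} Lemma~\ref{lem:energy} can be written as
\begin{equation}\label{eq:Gamma}
\E[\kappa\tr M]\le\E[\kappa\Gamma],\qquad
\Gamma=\sum_i\Big(2m_i-\frac{m_i^2}{f(h_i)}\Big)-\|M^\off\|_F^2 .
\end{equation}
The $i$-th summand is at most $f(h_i)\le1$, so $\kappa\Gamma\le1$.

On $\Omega$, choose the eigenbasis to contain the $c$ vectors $\one_C/\sqrt{n_C}$, which have eigenvalue $1$. Let $\epsilon_C=\tr_CM/n_C$. The off-diagonal entries of the block of $C$ sum to $n_C(m_C-\epsilon_C)$, and there are fewer than $n_C^2$ of them. Hence $\|M^\off\|_F^2\ge\sum_C(m_C-\epsilon_C)^2$. Since $2m-m^2-(m-\epsilon)^2\le\frac12+\epsilon$ for all $m$ and $\epsilon$, on $\Omega$ we obtain
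\[
\Gamma\le\sum_{i=1}^nf(h_i)-\frac c2+\sum_C\epsilon_C,
\qquad \sum_C\epsilon_C=O\Big(\frac{\tr M}{\bar n}\Big).
\]
We insert this in \eqref{eq:Gamma}, divide by $\nu/\bar n$, and use \eqref{eq:good}:
\[
(1-o(1))\,\E[\tr M;\Omega]\le(1+o(1))\,\E\Big[\sum_if(h_i)-\frac c2;\,\Omega\Big]+o(1).
\]
The function $f$ is convex and, given the size, the graph is a sample of that size. We can thus apply \eqref{eq:jensen}, and then Lemma~\ref{lem:sum} along the worst sizes allowed by $\Omega$. Since $\int w(d)=\Lambda-1$ and $\E[\tr M;\Omega^c]\to0$, this gives $\limsup\E[\tr M]\le c/2+\nu(\Lambda-1)$. By \eqref{eq:mom1},
\begin{equation}\label{eq:upper}
\limsup X\le\nu\Lambda+\frac c2 .
\end{equation}

\emph{3. Component averages.} Let $C$ be a component or $[0,1]$. By Step~2, the right-hand side of \eqref{eq:mom2} tends to zero. The variables $m_C$ and $\kappa n_C$ lie in $[0,1]$, and $\kappa n_C\to\nu|C|>0$ on $\Omega$. Hence $\E[m_C]\to1/2$. In particular, $\E[\bar m]\to1/2$.

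\emph{4. Earlier newcomers.} Fix $K$. By the Cauchy--Schwarz inequality on each class and by \eqref{eq:p},
\[
\sum_{k\ge K}\E\|p_{-k,0}\|^2
\ge\sum_C\E\Big[\frac1{n_C}\sum_{k\ge K}(\one_C^Tp_{-k,0})^2;\,\Omega\Big]
\ge\sum_C\E\Big[m_C-\frac K{n_C};\,\Omega\Big]\to\frac c2 .
\]
By stationarity, $p_{-k,0}$ has the law of $p_{0,k}$. Adding \eqref{eq:young} for $k<K$ and letting $K\to\infty$ gives $\liminf X\ge\nu\Lambda+c/2$. With \eqref{eq:upper}, we get $X\to\nu\Lambda+c/2$. The theorems now follow from \eqref{eq:reduce} and Step~3, with $\nu=1$ and $\nu=1/2$ respectively.
\end{proof}

\section{Conclusions and future work}

We sharpened the replacement bound of \cite{VH} for every $n\ge2$, and found the exact large-size limit of the scaled disagreement under the hypotheses of Theorems~\ref{thm:limit} and~\ref{thm:arrivals}. The graphon enters this limit only through its degree function and its number of components. With stochastic latent variables, no regularity of the graphon is needed, and the limit is the same whether the edges persist or are redrawn.

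Some cases remain open. When $\int1/d=\infty$ and $\gamma$ is fixed, Theorem~\ref{thm:degree} gives the order of the disagreement under replacements but not its leading constant. Theorem~\ref{thm:arrivals} does not cover narrow ranges of sizes. Nor does it cover disconnected graphons with deterministic latent variables, where agents can drift between components. Finally, Lemma~\ref{lem:energy} relies on reversibility and uniform departures, so departures that depend on the values of the agents would need a different argument.

\end{document}
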